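# Variogram identification without mixing: an observable penalty for Gaussian fields and its optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We select a variogram model by penalized least squares from one realization of a Gaussian field whose dependence is unknown. For any design, with the variogram estimated at exact lags, a penalty computed from the second and fourth empirical moments of the increments bounds the overfitting probability uniformly over all Gaussian intrinsic fields. The model is identified in probability as soon as the empirical variogram is consistent, with no mixing condition and no rate.

We then determine the cost of this uniform guarantee for a fixed set of lags and $n$ stations drawn at random from a cubic grid of $L\ge n$ nodes. Over fields whose increments have summable covariances, with a fixed bound on the sum, the smallest squared distance at which underfitting can be avoided has the exact minimax order $c^*/n$, where $c^*=\min\{\sqrt n,\ \log L/\log n\}$. Penalized least squares attains this order. We also give power variogram models for which the BIC rate is inconsistent while the new penalty is consistent.

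**AMS 2000 subject classifications:** Primary 62M40, 62F12; secondary 62C20, 62M10.

**Keywords and phrases:** penalized least squares, data-driven penalty, misfitting, variogram, Gaussian field, long memory, minimax rate.

## 1. Introduction

Let $X=\{X_s,\ s\in\mathbb Z^d\}$ be a Gaussian intrinsic field, that is, a Gaussian field with centred and stationary increments. Fix a set $\mathcal H=\{h_1,\dots,h_K\}$ of nonzero lags and put
$$Y_s(h)=\frac{X_{s+h}-X_s}{\sqrt2},\qquad \gamma_0(h)=E\,Y_s(h)^2 .$$
We call $\gamma_0\in\mathbb R^K$ the variogram, and assume $\gamma_0\neq0$. One realization of $X$ is measured at $n$ *stations* $s_1,\dots,s_n$ and at their translates $s_i+h$, $h\in\mathcal H$. The stations are deterministic or independent of $X$, and may be repeated. The empirical variogram is $T_n(h)=n^{-1}\sum_iY_{s_i}(h)^2$.

The candidate models are nonempty closed sets $\Gamma_P\subseteq\mathbb R^K$. Each has a dimension $p\in\mathbb N$, and there are finitely many models of each dimension. Given a penalty $\rho_n=c_n/n>0$, the selection has two steps:

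(i) fit each model by least squares, which gives $\sigma_P(T_n)=\inf\{\|T_n-g\|^2:\ g\in\Gamma_P\}$;

(ii) choose, breaking ties in favour of the smaller dimension,
$$\widehat P_n=\arg\min_P\ \{\sigma_P(T_n)+\rho_n\,p\}.\tag{1.1}$$

A constant $c_n$ is the rate of AIC ([1]), and $c_n=\log n$ is that of BIC ([19]). Let $P_0$ be a model of least dimension $p_0$ containing $\gamma_0$, and let $\widehat p_n$ be the dimension of $\widehat P_n$. The overfitting and underfitting subsets are
$$M_n^+=\{\widehat p_n>p_0\},\qquad M_n^-=\{\widehat p_n\le p_0,\ \gamma_0\notin\Gamma_{\widehat P_n}\}.$$
Outside their union, $\widehat P_n$ is a correct model of least dimension.

Guyon and Hardouin ([10]), following Guyon and Yao ([11]), showed that misfitting forces a deviation of $T_n$ from $\gamma_0$. To deduce a penalty they assume weak dependence, which gives a central limit theorem for $T_n$ (see also [13]). The penalty thus rests on prior knowledge of the dependence, which is the object under study. Related methods also restrict the dependence. Self-normalization uses a functional limit theorem ([20]). In regression, recent penalties use martingale difference errors ([16]) or a Hurst coefficient ([6]). For general ergodic processes there are abstract conditions for consistent testing ([17], [18]), which apply for instance to countable unions of uniformly ergodic families.

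We show that for Gaussian fields no such knowledge is needed, and we measure what its absence costs.

**Any design.** The statistic
$$\kappa_n=\Big|\sum_{h\in\mathcal H}\{T_n(h)^2-Q_n(h)\}\Big|,\qquad Q_n(h)=\frac1{3n}\sum_{i=1}^nY_{s_i}(h)^4,\tag{1.2}$$
is a valid penalty. With $\rho_n=u\kappa_n$, the probability of $M_n^+$ is at most $C_0u^{-1/5}$ for an absolute constant $C_0$. A slightly larger penalty identifies the model in probability whenever $T_n$ is consistent (Theorem 2.1). Among nondegenerate fields with a consistent empirical variogram, this leads to a characterization of the identifiable families of models (Theorem 2.2).

**Complete grid.** A second statistic has the order of $\|T_n-\gamma_0\|^2$ itself, for every Gaussian intrinsic field, with short or long memory (Theorem 3.1).

**Random stations.** Suppose that the stations are uniform on a cube with $L\ge n$ nodes, and that overfitting must be unlikely for every Gaussian intrinsic field. Against short memory alternatives, the optimal penalization rate is then
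$$c^*=\min\Big\{\sqrt n,\ \frac{\log L}{\log n}\Big\}.\tag{1.3}$$
The lower bound holds for all selection rules, penalized or not (Theorem 3.2).

Several ideas are borrowed. The inclusions of §2.1 are variants of those in [10]. Hermite expansions of the empirical distribution of correlated Gaussian variables appear in [9] and [3]. Theorem 2.2 is a one-realization counterpart of the criterion of Dembo and Peres for independent samples ([7], see also [4]). Requiring validity on a large class and precision on a small one is the approach of honest confidence regions ([15]). Our lower bound combines the chi-square method for mixtures ([12]) with a Lindeberg replacement.

Section 2 treats arbitrary designs and section 3 establishes the rates on a grid. Section 4 returns to the covariance and variogram mixtures of [10].

## 2. Control of the over and under parametrization subsets

We write
$$\xi_n=\|T_n-\gamma_0\|^2,\qquad w_n=E\,\xi_n,\qquad \Psi(x)=x\log(e+1/x).$$

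### 2.1. Two deterministic inclusions

Let $\Delta=\min\{\sigma_P(\gamma_0):\ p\le p_0,\ \gamma_0\notin\Gamma_P\}$, with $\min\emptyset=\infty$. The models are closed, so $\Delta>0$. Since $\sigma_{P_0}(T_n)\le\xi_n$, definition (1.1) gives
$$\sigma_{\widehat P_n}(T_n)+\rho_n\widehat p_n\le\xi_n+\rho_np_0,$$
with strict inequality on $M_n^+$. On $M_n^-$, the triangle inequality gives $\Delta\le2\sigma_{\widehat P_n}(T_n)+2\xi_n$. Hence
$$M_n^+\subseteq\{\xi_n>\rho_n\},\qquad M_n^-\subseteq\{4\xi_n+2p_0\rho_n\ge\Delta\}.\tag{2.1}$$
This argument works in any metric space. It remains to find a statistic that dominates $\xi_n$ and is small when $w_n$ is small.

### 2.2. An unbiased estimator of the risk

We use the inequality of Carbery and Wright ([5], Theorem 8). Let $\Pi$ be a nonzero polynomial of degree at most 4 in a standard Gaussian vector of any dimension, with values in a Banach space. Then, for an absolute constant $C$,
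$$\mathbb P\big(\|\Pi\|\le\epsilon\,E\|\Pi\|\big)\le C\epsilon^{1/4},\qquad\epsilon>0.\tag{2.2}$$

Suppose first that the stations are deterministic. Each $Y_{s_i}(h)$ is $N(0,\gamma_0(h))$, so $ET_n(h)=\gamma_0(h)$ and $EQ_n(h)=\gamma_0(h)^2$. Therefore, *whatever the correlations*,
$$E\sum_h\{T_n(h)^2-Q_n(h)\}=\sum_h\operatorname{Var}T_n(h)=w_n>0.$$
Thus $\kappa_n$ is the modulus of a polynomial of degree 4, and $E\kappa_n\ge w_n$. In particular $\kappa_n>0$ almost surely. By (2.2) and Markov's inequality,
$$\mathbb P(\xi_n>u\kappa_n)\le\mathbb P(\kappa_n\le\epsilon w_n)+\mathbb P(\xi_n>u\epsilon w_n)\le C\epsilon^{1/4}+\frac1{u\epsilon}.$$
The choice $\epsilon=u^{-4/5}$ yields
$$\mathbb P(\xi_n>u\kappa_n)\le C_0u^{-1/5}.\tag{2.3}$$

### 2.3. The size of $\kappa_n$

Fix a lag with $\gamma_0(h)>0$, and scale so that $\gamma_0(h)=1$. Let $\bar H_2$ and $\bar H_4$ be the averages over the stations of the Hermite polynomials $y^2-1$ and $y^4-6y^2+3$, evaluated at $Y_{s_i}(h)$. Then $T_n(h)=1+\bar H_2$ and $Q_n(h)=1+2\bar H_2+\bar H_4/3$, so that
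$$T_n(h)^2-Q_n(h)=\bar H_2^2-\bar H_4/3.$$
If $r_{ij}$ is the correlation of $Y_{s_i}(h)$ and $Y_{s_j}(h)$, we have
$$\operatorname{Var}T_n(h)=E\bar H_2^2=\frac2{n^2}\sum_{i,j}r_{ij}^2\le2,\qquad E\bar H_4^2=\frac{24}{n^2}\sum_{i,j}r_{ij}^4\le12\,E\bar H_2^2 .$$
Undoing the scaling, $E|T_n(h)^2-Q_n(h)|\le3\gamma_0(h)\{\operatorname{Var}T_n(h)\}^{1/2}$. Summing over $h$ and applying the Cauchy–Schwarz inequality,
$$E\kappa_n\le3\|\gamma_0\|\sqrt{w_n}.\tag{2.4}$$
Both (2.3) and (2.4) extend to random stations, by conditioning and Jensen's inequality.

Suppose now that $T_n\to\gamma_0$ in probability. Since $ET_n(h)^4\le EY_0(h)^8$, uniform integrability gives $w_n\to0$, so $\kappa_n\to0$ in probability. Then $\Psi(\kappa_n)\to0$ and $\Psi(\kappa_n)/\kappa_n\to\infty$ in probability. By (2.3), $\mathbb P(\xi_n>\Psi(\kappa_n))\to0$.

### 2.4. Probabilities of $M_n^+$ and $M_n^-$

Combining these facts with (2.1) and Markov's inequality proves the first result.

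**Theorem 2.1.** *Let $X$ be any Gaussian intrinsic field, and let the stations be deterministic or independent of $X$.*

*(i) For $\rho_n=u\kappa_n$ with $u\ge1$, and for every $n$,*
$$\mathbb P(M_n^+)\le C_0u^{-1/5},\qquad\mathbb P(M_n^-)\le\frac{4w_n+6up_0\|\gamma_0\|\sqrt{w_n}}{\Delta},$$
*where $C_0$ is an absolute constant.*

*(ii) For $\rho_n=\Psi(\kappa_n)$, if $T_n\to\gamma_0$ in probability, then $\mathbb P(M_n^+\cup M_n^-)\to0$.*

**Comments.**

1. The proof uses only that the variables are centred and jointly Gaussian, with a common variance for each $h$. The sites may lie in $\mathbb R^d$, the stations may depend on the lag, and other linear filters may replace the increments.

2. For distinct stations in $\mathbb Z^d$, the hypothesis of (ii) holds as soon as $\operatorname{Cov}(Y_0(h),Y_s(h))\to0$ when $s\to\infty$, however slowly.

3. Gaussianity cannot simply be dropped. Let $W$ be a Gaussian white noise, and let $\zeta$ be independent of $W$, with $\zeta^2$ uniform on $\{1/2,3/2\}$. Then $\zeta W$ has the variogram of $W$, but its law is a mixture of two Gaussian white noises with other variograms. A rule that detects these two alternatives overfits $\zeta W$.

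### 2.5. The identifiable families

We now use all the nonzero lags $h_1,h_2,\dots$ of $\mathbb Z^d$. The data are the increments of $X$ on a finite deterministic set $D_n$. Let $T_n(h)$ and $\kappa_n(h)$ be the previous statistics for the single lag $h$, computed from all pairs $(s,s+h)$ in $D_n$. If there is no such pair, put $T_n(h)=0$ and $\kappa_n(h)=1$.

Let $\mathcal F$ be a set of variograms on $\mathbb Z^d$, with the topology of pointwise convergence. We assume that under each of them:

(a) the variables $X_s-X_0$, $s\ne0$, are linearly independent;

(b) $T_n(h)$ is consistent for every $h$.

A countable partition $(\mathcal F_i)$ of $\mathcal F$ is *identifiable* if some rule $\hat\imath_n$ satisfies $\mathbb P_\gamma(\hat\imath_n=i)\to1$ for all $i$ and all $\gamma\in\mathcal F_i$. For such a rule,
$$\mathcal F_i=\bigcup_m\bigcap_{n\ge m}\{\gamma\in\mathcal F:\ \mathbb P_\gamma(\hat\imath_n=i)\ge1/2\}.$$
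By (a) and Scheffé's lemma, the sets on the right are closed in $\mathcal F$.

Conversely, suppose that each $\mathcal F_i$ is a countable union of sets closed in $\mathcal F$. List all the nonempty ones as $\Gamma_1,\Gamma_2,\dots$, and give $\Gamma_k$ the dimension $k$. In (1.1), replace the squared Euclidean distance by
$$\sum_j2^{-j}\min\{1,(g(h_j)-g'(h_j))^2\},$$
whose square root metrizes pointwise convergence. Define $\xi_n$ accordingly, and put
$$\bar\kappa_n=\sum_j2^{-j}j^{10}\min\{1,\kappa_n(h_j)\}.$$
Apply (2.3) at each observed lag $h_j$, with $uj^{10}$ in place of $u$. A union bound gives $\mathbb P(\xi_n>u\bar\kappa_n)\le2C_0u^{-1/5}$ for $u\ge1$.

By (a) and (b), every lag is eventually observed. By (2.4) and dominated convergence, $\xi_n$ and $\bar\kappa_n$ tend to $0$ in probability. So (2.1), with $\rho_n=\Psi(\bar\kappa_n)$, shows that the selected set contains the true variogram with probability tending to one. We have obtained:

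**Theorem 2.2.** *Under (a) and (b), a countable partition of $\mathcal F$ is identifiable if and only if each class is a countable union of sets closed in $\mathcal F$. In that case the truncated least squares criterion above identifies it.*

## 3. The penalization rate on a grid

Let $B=\{1,\dots,\ell\}^d$ and $L=\ell^d\ge n\ge2$. Let $G=(2\pi/\ell)\mathbb Z^d$ modulo $2\pi$ be the group of the $L$ Fourier frequencies. In this section, the positive constants $C$ and $\beta$ depend only on $d$ and $\mathcal H$, and may change from line to line.

For nonnegative random variables, $U\preceq U'$ means that
$$\mathbb P(U>uU')\le Cu^{-\beta}\quad\text{for all }u\ge1,$$
uniformly in the field, in $n$ and in $\ell$. This relation is transitive, and is preserved by sums, products and fixed positive powers. Markov's inequality gives $U\preceq EU$. If $U$ is the norm of a Gaussian polynomial of degree at most 4, then (2.2) gives $EU\preceq U$.

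In §§3.1–3.3 we work one lag at a time. Lags with $\gamma_0(h)=0$ contribute nothing. For the others we drop $h$ from the notation and scale so that $\gamma_0(h)=1$.

### 3.1. The complete grid

Put
$$\widehat Y(\lambda)=\frac1L\sum_{s\in B}Y_se^{-i\lambda\cdot s},\qquad v_\lambda=E|\widehat Y(\lambda)|^2,\qquad S=\sum_{\lambda\in G}v_\lambda^2 .$$
Let $V$ be the variance of $L^{-1}\sum_{s\in B}Y_s^2$. Parseval's identity gives $\sum_\lambda v_\lambda=1$ and
$$\frac V2=\frac1{L^2}\sum_{s,t\in B}\operatorname{Cov}(Y_s,Y_t)^2=\sum_{\lambda,\lambda'\in G}\big|E\,\widehat Y(\lambda)\overline{\widehat Y(\lambda')}\big|^2\ \ge S.\tag{3.1}$$

For a reverse inequality, let $\mu$ be the spectral measure of the stationary field $Y$, and let $\phi(\omega)=L^{-1}\sum_{s\in B}e^{i\omega\cdot s}$. Then
$$v_\lambda=\int|\phi(\omega-\lambda)|^2\mu(d\omega),\qquad\frac V2=\iint|\phi(\omega-\omega')|^2\mu(d\omega)\mu(d\omega').$$
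Partition the torus into cubes of side $2\pi/\ell$ centred at the points of $G$, with masses $\mu_\lambda$. Since $|\phi(\omega)|=\prod_j|\sin(\ell\omega_j/2)/(\ell\sin(\omega_j/2))|$, we have $v_\lambda\ge(2/\pi)^{2d}\mu_\lambda$.

If $\omega$ and $\omega'$ lie in cubes whose centres differ by $2\pi k/\ell$, with $|k_j|\le\ell/2$, then $|\phi(\omega-\omega')|^2\le C\prod_j(1+|k_j|)^{-2}$. This bound is summable in $k$, so the Cauchy–Schwarz inequality gives $V\le C\sum_\lambda\mu_\lambda^2$. Hence
$$2S\le V\le CS.\tag{3.2}$$

The polynomial $\sum_\lambda|\widehat Y(\lambda)|^4$ has mean between $S$ and $3S$, so it is equivalent to $V$ for the relation $\preceq$. When the stations are all the points of $B$, $w_n$ is the sum of the variances $V$ over the lags, and $\xi_n$ is a polynomial of degree 4. This proves:

**Theorem 3.1.** *Let the stations be the $n=L$ points of $B$, and let $A_n$ be the sum over the lags of $\sum_{\lambda\in G}|\widehat Y(\lambda)|^4$. Uniformly over all Gaussian intrinsic fields,*
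$$\xi_n\preceq A_n\preceq w_n\preceq\xi_n .$$
*In particular, $\rho_n=uA_n$ gives $\mathbb P(M_n^+)\le Cu^{-\beta}$.*

### 3.2. The largest Fourier coefficient

With few stations, only the large Fourier coefficients are visible. We show that the largest one, $\bar I=\max_{\lambda\in G}|\widehat Y(\lambda)|^2$, dominates $V$ with a logarithm to spare:
$$\Psi(V)\preceq\bar I.\tag{3.3}$$
By (2.2) and (3.2), it suffices to prove $(E\bar I^{1/2})^2\ge\Psi(S)/C$.

Let $v^*=\max_\lambda v_\lambda$, so that $S\le v^*\le1$. A single coefficient gives $(E\bar I^{1/2})^2\ge v^*/C$. This is enough if $v^*\ge S^{7/8}$, or if $S$ exceeds a fixed small constant.

Otherwise, let $J=\{\lambda:\ v_\lambda\ge S/2\}$. Since $\sum_{\lambda\in J}v_\lambda^2\ge S/2$ and $\sum_\lambda v_\lambda=1$,
$$S^{-3/4}/2\le|J|\le2/S .$$
Join two points of $J$ when $|E\,\widehat Y(\lambda)\overline{\widehat Y(\lambda')}|\ge S/4$. By (3.1) and (3.2), this graph has $m\le C/S$ edges. Turán's theorem ([2]) provides an independent set $J'$ with
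$$|J'|\ge\frac{|J|^2}{|J|+2m}\ge\frac{S^{-1/2}}C.$$
Distinct points of $J'$ satisfy $E|\widehat Y(\lambda)-\widehat Y(\lambda')|^2\ge S/2$.

Sudakov's minoration ([14], §3.3) states that $N$ centred real Gaussian variables at mutual $L^2$ distances at least $r$ have an expected maximum of at least $r\sqrt{\log N}/C$. We apply it to $\operatorname{Re}\widehat Y(\lambda)+\operatorname{Im}\widehat Y'(\lambda)$, $\lambda\in J'$, where $\widehat Y'$ is an independent copy of $\widehat Y$. This gives $(E\bar I^{1/2})^2\ge S\log|J'|/C$, and (3.3) follows.

### 3.3. Random stations: an upper bound

From now on the stations are independent and uniform on $B$. The memory of the field is measured by
$$b=\max_{h\in\mathcal H}\sum_{s\in\mathbb Z^d}|\operatorname{Cov}(Y_0(h),Y_s(h))|\in(0,\infty],$$
which the procedure does not use. Let $\chi(y)=y/\log(e+1/y)$. This function is increasing, and
$$\chi(y)\le y,\qquad\chi(\Psi(y))\ge y,\qquad\chi(uy)\le u^2\chi(y)\quad(u\ge1).$$
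In particular $\chi$ preserves $\preceq$. For each lag, define
$$Z(\lambda)=\frac1n\sum_{i=1}^nY_{s_i}e^{-i\lambda\cdot s_i},\qquad I=\max_{\lambda\in G}|Z(\lambda)|^2,\qquad R=T_n^2\Big\{\chi\Big(\frac I{T_n}\Big)+\frac1n\Big\},$$
with $R=0$ if $T_n=0$. Given the stations, $T_n$ is a nonnegative quadratic polynomial with mean 1, so $1\preceq T_n\preceq1$.

*$R$ dominates the error.* Given $X$, the variable $Z(\lambda)$ has mean $\widehat Y(\lambda)$ and variance at most $(nL)^{-1}\sum_{s\in B}Y_s^2$. Using this at a frequency that maximizes $|\widehat Y|$, we get $\bar I\preceq I+1/n$. By (3.3),
$$V\le\chi(\Psi(V))\preceq\chi(I)+1/n .$$
Conditioning on $X$ also gives $E(T_n-1)^2\le V+3/n$. Thus $(T_n-1)^2\preceq R$.

*$R$ is small under short memory.* Given the stations, the $Z(\lambda)$ are centred Gaussian variables with variances at most $n^{-2}\sum_{i,j}|\operatorname{Cov}(Y_{s_i},Y_{s_j})|$. Moreover,
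$$E\,\frac1{n^2}\sum_{i,j}|\operatorname{Cov}(Y_{s_i},Y_{s_j})|\le\frac1n+\frac bL\le\frac{2b}n,\tag{3.4}$$
where the covariances are taken given the stations. The Gaussian maximal inequality gives $EI\le Cb\log L/n$. Since $b\ge1$ under our scaling,
$$R\preceq b^2\{\chi(\log L/n)+1/n\}.$$
If $\log L\le\sqrt n\log n$, then $\log(e+n/\log L)\ge(\log n)/C$, and so $R\preceq b^2c^*/n$.

If $\log L>\sqrt n\log n$, we use $\kappa_n$ instead. Inequality (3.4) implies $w_n\le Cb^2/n$, so (2.4) gives $\kappa_n\preceq b^2/\sqrt n=b^2c^*/n$.

Let $R_n$ be the sum of the statistics $R$ over the lags in the first case, and let $R_n=\kappa_n$ in the second. In both cases,
$$\xi_n\preceq R_n\preceq b^2c^*/n.\tag{3.5}$$

### 3.4. Random stations: a lower bound

We hide many weak periodic components in a white noise. At the stations they look like extra local noise. Their realized power differs from their expected power, and no rule can observe this difference.

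Let $\mathcal U=\mathcal H\cup\{0\}$, $q=K+1$, $\mathcal D=\mathcal U-\mathcal U$ and $\theta_0=1/(2|\mathcal D|)$. Choose $\lambda_0$ with $\lambda_0\cdot h_1=\pi$. For $|\theta|\le\theta_0$, let $W^\theta$ be the centred stationary Gaussian field with covariance
$$\mathbf 1_{\{0\}}(x)+\theta\cos(\lambda_0\cdot x)\mathbf 1_{\mathcal D}(x).\tag{3.6}$$
Its spectral density with respect to the normalized Lebesgue measure is at least $1/2$. The field $W^0$ is a white noise, and the variogram of $W^\theta$ at $h_1$ is $1+2\theta$.

Let $\Sigma_\lambda=(\cos\lambda\cdot(t-t'))_{t,t'\in\mathcal U}$, and let $G'=\{\lambda\in G:\ \|\lambda-\lambda_0\|_\infty\le1/n\}$.

Distances between laws are in total variation. By Pinsker's inequality, two centred Gaussian laws with covariances at least $\frac12\mathrm{Id}$ are at distance at most $C$ times the Frobenius distance of their covariances.

#### 3.4.1. Hiding one wave

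**Lemma.** *Assume $G'\neq\emptyset$, and fix $a\ge0$ and $\varphi\in\mathbb R$. Consider two laws for $(s_i,y_i)_{i\le n}$, with $y_i\in\mathbb R^{\mathcal U}$ and the $s_i$ independent and uniform on $B$.*

*Under the first, one frequency $\lambda$ is drawn uniformly in $G'$, and $y_i=(a\cos(\lambda\cdot(s_i+t)+\varphi))_{t\in\mathcal U}$ plus independent $N(0,\mathrm{Id})$ noise. Under the second, the $y_i$ are independent $N(0,\mathrm{Id}+\frac{a^2}2\Sigma_{\lambda_0})$ vectors, independent of the $s_i$.*

*The distance between these laws is at most*
$$C\Big\{\frac{a^2}{\sqrt n}+\sqrt n\,a^4+\frac{e^{Cna^2}}{\sqrt{|G'|}}\Big\}.\tag{3.7}$$

*Proof.* We may assume that $a^2/\sqrt n+\sqrt n\,a^4$ is below a small constant, since otherwise the bound is trivial. In particular $a$ is small.

Let $\nu=N(0,\mathrm{Id})$. The density of $N(m,\mathrm{Id})$ with respect to $\nu$ has the Hermite expansion
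$$f_m(y)=e^{\langle m,y\rangle-\|m\|^2/2}=\sum_{j\ge0}H_j(m;y).$$
Here $H_j$ is a homogeneous polynomial of degree $j$ in $m$, with norm $\|m\|^j/\sqrt{j!}$ in $L^2(\nu)$.

The density $f_*$ of $N(0,\mathrm{Id}+\frac{a^2}2\Sigma_{\lambda_0})$ is the average of $f_m$ over $m\sim N(0,\frac{a^2}2\Sigma_{\lambda_0})$. By Jensen's inequality, $f_*\ge e^{-qa^2/4}$. Hence the norm attached to $\langle f,g\rangle_*=\int f\bar g/f_*\,d\nu$ is at most $C$ times the norm of $L^2(\nu)$.

For $m(\lambda,\psi)=(a\cos(\psi+\lambda\cdot t))_{t\in\mathcal U}$, write the Fourier series
$$f_{m(\lambda,\psi)}-f_*=\sum_{k\in\mathbb Z}g_{k,\lambda}\,e^{ik\psi}.$$
Each $g_{k,\lambda}$ has integral zero, so $\langle g_{k,\lambda},f_*\rangle_*=0$. For $k\ne0$, only the terms $H_j$ with $j\ge|k|$ contribute, so $\|g_{k,\lambda}\|_*\le(Ca)^{|k|}$.

For $k=0$, we compare the average over a uniform $\psi$ with the Gaussian average defining $f_*$. The odd terms vanish in both. The terms of degree 2 depend linearly on the second moments $\frac{a^2}2\Sigma_\lambda$ and $\frac{a^2}2\Sigma_{\lambda_0}$, which differ by at most $Ca^2/n$. The terms of degree $j\ge4$ have norm at most $(Ca)^j$. Hence
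$$\|g_{0,\lambda}\|_*\le r:=C(a^2/n+a^4).$$

Let $\lambda'$ be an independent copy of $\lambda$. The chi-square divergence of the first law from the second is $E\Lambda^n-1$, where
$$\Lambda=\frac1L\sum_{s\in B}\langle f_{m(\lambda,\lambda\cdot s+\varphi)},f_{m(\lambda',\lambda'\cdot s+\varphi)}\rangle_*
=1+\sum_{k,k'}\langle g_{k,\lambda},g_{k',\lambda'}\rangle_*\,e^{i(k-k')\varphi}\,\mathbf 1\{k\lambda=k'\lambda'\}.$$
Thus $0\le\Lambda\le1+r^2+D$, with
$$D=\sum_{(k,k')\ne(0,0)}(Ca)^{\max(|k|,1)+\max(|k'|,1)}\,\mathbf 1\{k\lambda=k'\lambda'\}\le Ca^2 .$$
For $k\ne0$, an equation $k\lambda=\omega$ has at most $|k|^d$ solutions in $G$. Each indicator in $D$ therefore has mean at most $\max(|k|,|k'|)^d/|G'|$, and $ED\le Ca^2/|G'|$.

Finally, $\Lambda^n\le e^{nr^2}(1+nDe^{Cna^2})$ and $nr^2\le1$. So the divergence is at most $C(nr^2+e^{Cna^2}/|G'|)$. Its square root bounds the distance. $\square$

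#### 3.4.2. Hiding many waves

Consider any test based on the stations and on the values of the field at $s_i+t$, $t\in\mathcal U$. Assume that it rejects with probability at most $\alpha$ under every centred stationary Gaussian field whose covariance decreases exponentially and equals $\mathbf 1_{\{0\}}$ on $\mathcal D$. Fix $\eta>0$. We claim that there is $a_\eta>0$, depending only on $\eta$, $d$ and $\mathcal H$, such that
$$\text{for some }|\theta|\le\theta_0\text{ with }\theta^2\ge a_\eta c^*/n,\qquad\mathbb P_{W^\theta}(\text{reject})\le\alpha+\eta .\tag{3.8}$$
Let $\delta>0$ be small, depending on $\eta$, $d$ and $\mathcal H$, and let $c_0=\max(1/\delta,\,8+2d)$.

*The case $c^*\le c_0$.* Given the stations, at most $nq$ distinct sites are observed. On these sites, the covariances of $W^\theta$ and $W^0$ are at Frobenius distance at most $C|\theta|\sqrt n$. So $\theta=\delta/\sqrt n$ satisfies (3.8).

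*The case $c^*>c_0$.* Here $n^{-1/2}\le\delta$ and $L\ge n^{8+2d}$, which implies $|G'|\ge L/(4n)^d$. Put
$$\varepsilon=\delta c^*/n,\qquad N=\lfloor\theta_0/\varepsilon\rfloor .$$
Then $\varepsilon\le\delta/\sqrt n$, $N\le n$ and $\theta_0/2\le N\varepsilon\le\theta_0$. Draw $\lambda_1,\dots,\lambda_N$ independently and uniformly in $G'$. Given these frequencies, let $W^*$ be the sum of two independent stationary Gaussian fields:

- a local field with covariance $\mathbf 1_{\{0\}}(x)-\varepsilon\sum_j\cos(\lambda_j\cdot x)\mathbf 1_{\mathcal D}(x)$, whose spectral density is at least $1/2$;
- the sum of the waves $\sqrt{2\varepsilon\zeta_j}\cos(\lambda_j\cdot s+\varphi_j)$, with independent standard exponential $\zeta_j$ and uniform phases $\varphi_j$.

The covariance of $W^*$ is
$$\mathbf 1_{\{0\}}(x)+\varepsilon\sum_j\cos(\lambda_j\cdot x)\mathbf 1\{x\notin\mathcal D\}.$$
Multiplying the cosines by $e^{-\tau\|x\|}$ in both components gives a field covered by our assumption. Its spectral density is at least $1/2$, so its laws on finite sets converge in total variation as $\tau\to0$. Hence the test rejects with probability at most $\alpha$ under $W^*$. This remains true after averaging over the $\lambda_j$. We now modify this averaged law in four steps.

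*Step 1.* Except with probability $Cn^2/L$, no difference $s_i-s_{i'}$ with $i\ne i'$ belongs to $\mathcal D+\mathcal D$. The local field then gives independent $N(0,\mathrm{Id}-\varepsilon\sum_j\Sigma_{\lambda_j})$ vectors at the $n$ stations. At a cost $Cn^2/L$, we take them to be so for all positions of the stations.

*Step 2.* We replace their covariance by $\mathrm{Id}-N\varepsilon\Sigma_{\lambda_0}$. Both matrices are at least $\frac12\mathrm{Id}$, because $q\le|\mathcal D|$, and they differ by at most $C/n$. For $n$ vectors the cost is $C/\sqrt n$.

*Step 3.* Condition on the $\zeta_j$ and $\varphi_j$. One at a time, we replace the $j$-th wave by independent $N(0,\varepsilon\zeta_j\Sigma_{\lambda_0})$ vectors at the stations. To do so, split an independent $N(0,\frac12\mathrm{Id})$ part off the local noise. After scaling by $\sqrt2$, the Lemma applies to this part plus the $j$-th wave, with $a^2=4\varepsilon\zeta_j$. Adding all the other terms is the same Markov kernel under both laws, so it does not increase the distance.

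Summed over $j$, the first two terms of (3.7) have mean at most
$$CN(\varepsilon/\sqrt n+\sqrt n\,\varepsilon^2)\le C\delta .$$
Except with probability $n^{-2}$, all the $\zeta_j$ are at most $3\log n$. Then $na^2\le12\,\delta c^*\log n\le12\,\delta\log L$. For small $\delta$, the third terms of (3.7) sum to at most
$$Cn^{1+d/2}L^{C\delta-1/2}\le Cn^{1+d/2}L^{-1/4}\le C/n .$$

*Step 4.* Given the $\zeta_j$, the vectors are now independent $N(0,\mathrm{Id}+\Theta\Sigma_{\lambda_0})$, with
$$\Theta=\varepsilon\sum_{j=1}^N(\zeta_j-1).$$
If $|\Theta|\le\theta_0$, the argument of Step 1 shows that this law is within $Cn^2/L$ of the law of the data under $W^\Theta$.

The four steps cost at most $C\delta$ in total. Chebyshev's inequality gives $\mathbb P(|\Theta|>\theta_0)\le C\varepsilon$. The standardized gamma densities with integer shape are uniformly bounded, so $\mathbb P(|\Theta|<\delta\varepsilon\sqrt N)\le C\delta$. Therefore the test rejects with probability at most $\alpha+C\delta$ under some $W^\theta$ with $\delta\varepsilon\sqrt N\le|\theta|\le\theta_0$. For this value, $\theta^2\ge\delta^3\theta_0c^*/(2n)$, which proves (3.8).

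Finally, let $X'$ be any Gaussian intrinsic field, independent of the previous ones, and let $\sigma>0$. Multiplying the data by $\sigma$ and adding $X'$ is a Markov kernel. So (3.8) transfers to the fields
$$X^\theta=\sigma W^\theta+X'.\tag{3.9}$$
Here $X^0$ is an arbitrary Gaussian intrinsic field with a nugget effect. The variograms of $X^\theta$ and $X^0$ differ by $2\sigma^2\theta$ at $h_1$, and $b(X^\theta)\le b(X')+3\sigma^2$.

### 3.5. The optimal rate

Relations (2.1), (3.5) and (3.8) give the main result of this section.

**Theorem 3.2.** *Let the $n\ge2$ stations be independent and uniform on a cube with $L\ge n$ nodes, and let $c^*=\min\{\sqrt n,\log L/\log n\}$.*

*(i) Upper bound. Take $\rho_n=uR_n$ in (1.1), with $u\ge1$. For every family of models and every Gaussian intrinsic field,*
$$\mathbb P(M_n^+)\le Cu^{-\beta},\qquad\mathbb P(M_n^-)\le C\Big(\frac{(1+up_0)\,b^2\,c^*}{n\,\Delta}\Big)^{\beta},$$
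*where $C,\beta>0$ depend only on $d$ and $\mathcal H$.*

*(ii) Lower bound. For each $\eta>0$ there is $a_\eta>0$, depending only on $\eta$, $d$ and $\mathcal H$, with the following property. Let $g$ be the variogram of a field $X^0$ as in (3.9). Consider any rule that chooses between the models $\{g\}$ and $\mathbb R^K$, and that overfits with probability at most $\alpha$ under every Gaussian intrinsic field with variogram $g$ on $\mathcal H$. Then one of the fields $X^\theta$, $|\theta|\le\theta_0$, satisfies*
$$\Delta\ge a_\eta\,\sigma^4\,\frac{c^*}n\qquad\text{and}\qquad\mathbb P(M_n^-)\ge1-\alpha-\eta .$$

**Comments.**

1. If a bound on $b$ were known, a deterministic penalty of order $1/n$ would suffice. As $n\to\infty$, ignorance of the dependence thus costs only a constant factor if and only if $L$ grows at most polynomially in $n$.

2. When $\log L\ge\sqrt n\log n$, the penalty $\kappa_n$ is optimal among all rules. So the square root of $w_n$ in Theorem 2.1 cannot be removed for arbitrary designs.

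3. The proof of (ii) uses the bound $\alpha$ only for exponentially decreasing perturbations of the covariance. Assuming exponential decay at an unknown rate therefore does not lower the cost.

## 4. Applications

### 4.1. A covariance mixture

Let $(X_s)_{s\in\mathbb Z}$ be a centred stationary Gaussian series with covariance $C(\cdot)$, and let the stations be $1,\dots,n$. Add the lag $0$ to $\mathcal H$, with $Y_s(0)=X_s$. Then $T_n$ estimates $C(0)$ and the differences $C(0)-C(h)$, which together determine the covariances on $\mathcal H$.

By Wiener's lemma, $w_n\to0$ as soon as the spectral measure has no atom. Theorem 2.1 then identifies, in probability, a smallest model containing $\gamma_0$. This covers the mixtures of white noise, exponential, Gaussian and damped cosine covariances of [10], with parameters in compact sets. The parametrization need not be injective. This matters because a component with zero variance has an arbitrary range. The models are not required to describe the lags outside $\mathcal H$.

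### 4.2. A variogram mixture

Consider a sum of nugget, Matérn and power variograms, the last with exponent $c<2$, possibly with geometric anisotropy. The covariance of the increments tends to zero at infinity. So the penalty $\Psi(\kappa_n)$ is consistent for every sequence of distinct stations in $\mathbb Z^d$.

The usual deterministic rates can fail in this family. Let the true variogram be a positive multiple $\gamma(x)$ of $\|x\|^c$, with
$$\max(0,\,2-d/2)<c<2.\tag{4.1}$$
Take the complete grid, so that $n=\ell^d$, and the lags $h,2h,3h$. The models consist of vectors $(\theta_1+\theta_2\,j^{\theta_3})_{j=1,2,3}$, with $(\theta_2,\theta_3)$ in a compact neighbourhood of its true value inside $(0,\infty)\times(0,2)$. The power model $P_0$ has $\theta_1=0$ and dimension 2. The model $P_1$ adds a nugget $\theta_1\in[0,1]$ and has dimension 3.

By Descartes' rule for exponential polynomials, the vectors $(j^c)_j$ and $(j^c\log j)_j$ form a basis of $\mathbb R^3$ together with either $(1)_j$ or $(j^2)_j$. The parametrization, extended to negative $\theta_1$, is thus a local diffeomorphism. The first coordinate of its inverse satisfies
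$$\theta_1(T_n)=z\cdot(T_n-\gamma_0)+O(\xi_n),$$
where $z\ne0$ is orthogonal to $(j^c)_j$ and $(j^c\log j)_j$. In particular $\sum_jz_jj^2\ne0$. If $T_n$ is near $\gamma_0$ and $\theta_1(T_n)>0$, then $\sigma_{P_1}(T_n)=0$, while $\sigma_{P_0}(T_n)$ is at least a positive constant times $\theta_1(T_n)^2$.

Taylor's formula gives, as $x\to\infty$,
$$\operatorname{Cov}(Y_0(jh),Y_x(kh))=\tfrac12\,jk\,\partial_h^2\gamma(x)+O(\|x\|^{c-3}).$$
Under (4.1), the function $(\partial_h^2\gamma)^2$ is homogeneous of degree $2c-4>-d$ and is not identically zero. By Riemann sums, $w_n=O(\ell^{2c-4})$, and
$$\operatorname{Var}(z\cdot T_n)=\frac2{n^2}\sum_{s,t\in B}\sum_{j,k}z_jz_k\operatorname{Cov}(Y_s(jh),Y_t(kh))^2$$
is equivalent to a positive multiple of $\ell^{2c-4}$. This is the non-central regime of [8].

The variable $z\cdot(T_n-\gamma_0)$ is a centred Gaussian quadratic form, so its kurtosis is at most 15. By the Paley–Zygmund inequality applied to its positive part, it exceeds a fixed fraction of its standard deviation with probability bounded away from zero. The remainder $O(\xi_n)$ is of smaller order. So, with probability bounded away from zero, $P_1$ fits exactly while $\sigma_{P_0}(T_n)$ is at least of order $\ell^{2c-4}$. We conclude:

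**Proposition 4.1.** *In this example, under (4.1), every deterministic rate $c_n=o(n^{1-(4-2c)/d})$ gives $\liminf_n\mathbb P(M_n^+)>0$. The penalty $\rho_n=\Psi(\kappa_n)$ gives $\mathbb P(M_n^+\cup M_n^-)\to0$.*

In the plane, the BIC rate thus adds a spurious nugget, with probability bounded away from zero, for every exponent $1<c<2$. No rate $c_n=O(n^{1-a})$ with $a>0$ works for all $c<2$. These fields lie outside the mixing assumption of [10].

## References

[1] AKAIKE, H. (1974). A new look at the statistical model identification. *IEEE Trans. Automat. Control* **19** 716–723.

[2] ALON, N. and SPENCER, J.H. (2016). *The Probabilistic Method*, 4th ed., Wiley.

[3] AZRIEL, D. and SCHWARTZMAN, A. (2015). The empirical distribution of a large number of correlated normal variables. *J. Amer. Statist. Assoc.* **110** 1217–1228.

[4] BOEKEN, P., SKAPINAKIS, E., GENIN, K. and MOOIJ, J.M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

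[5] CARBERY, A. and WRIGHT, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8** 233–248.

[6] CARON PARTE, E., DEDECKER, J. and MICHEL, B. (2026). Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231.

[7] DEMBO, A. and PERES, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

[8] DOBRUSHIN, R.L. and MAJOR, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. *Z. Wahrsch. Verw. Gebiete* **50** 27–52.

[9] EFRON, B. (2007). Correlation and large-scale simultaneous significance testing. *J. Amer. Statist. Assoc.* **102** 93–103.

[10] GUYON, X. and HARDOUIN, C. (2011). Mis-parametrization subsets for a penalized least squares model selection. Preprint hal-00648151.

[11] GUYON, X. and YAO, J.F. (1999). On the underfitting and overfitting sets of models chosen by order selection criteria. *J. Multivariate Anal.* **70** 221–249.

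[12] INGSTER, Yu.I. and SUSLINA, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer.

[13] LAHIRI, S.N., LEE, Y. and CRESSIE, N. (2002). On asymptotic distribution and asymptotic efficiency of least squares estimators of spatial variogram parameters. *J. Statist. Plann. Inference* **103** 65–85.

[14] LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*, Springer.

[15] LI, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17** 1001–1008.

[16] MENDES, E.F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.

[17] NOBEL, A.B. (2006). Hypothesis testing for families of ergodic processes. *Bernoulli* **12** 251–269.

[18] RYABKO, D. (2012). Testing composite hypotheses about discrete ergodic processes. *TEST* **21** 317–329.

[19] SCHWARZ, G. (1978). Estimating the dimension of a model. *Ann. Statist.* **6** 461–464.

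[20] SHAO, X. (2010). A self-normalized approach to confidence interval construction in time series. *J. R. Stat. Soc. Ser. B* **72** 343–366.
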